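# COMPLETENESS AND EFFICIENCY OF PARTIALLY OVERLAPPING LINEAR MODELS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Linear models are often fitted under several loss functions to describe a conditional distribution, and a covariate overlaps if its coefficient does not depend on the loss. We determine how much such fits reveal when none of the models is assumed correct. Under an exponential moment condition there is a dichotomy. Either the slopes satisfy a polynomial identity across losses, as they do under overlap, or the coefficients and the first two moments of the covariates determine the entire joint distribution. For continuous data the alternatives exclude each other. We then study partial overlap. Generically, it is equivalent to a nonparametric conditional moment restriction. When some covariates shift the response and the others act in an arbitrary unknown way, a data driven average of misspecified linear M-estimators recovers the overlap structure and attains the semiparametric efficiency bound. This holds under a generic rank condition, which is automatic when exactly one covariate does not overlap.

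*Key words and phrases:* Composite loss function, Cramér–Wold theorem, identification, misspecification, overlapping, semiparametric efficiency.

## 1. Introduction

A linear regression summarizes the dependence of a response $Y$ on covariates $X\in\mathbb R^p$ by one vector of coefficients. The loss function decides which feature of the dependence is summarized. For a convex loss $\rho$ the target is
$$\theta(\rho)=(\alpha(\rho),\beta(\rho)^T)^T=\operatorname*{argmin}_{\alpha,\beta}\ \mathbb E\,\rho(Y-\alpha-\beta^TX).\tag{1.1}$$
Composite estimation uses several losses together. Zou and Yuan (2008) and Bradic, Fan, and Wang (2011) did so to gain efficiency when all the losses share one slope vector.

Shin, Fine, and Liu (2016) introduced partially overlapping models, in which only some coefficients are shared. They had two aims: a fuller description of the conditional distribution than one linear model gives, and efficient estimation of the shared effects. For a fixed list of losses and weights, they showed that a pairwise penalty recovers the overlap structure. They left open the optimal weights and the case of many models. Their program raises three questions. How much of the conditional distribution can linear fits describe? What does overlap say about the data? How much efficiency can it deliver?

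One might expect modest answers, since a misspecified linear fit is only an approximation (Angrist, Chernozhukov, and Fernández-Val (2006); Buja et al. (2019)). Even the whole quantile regression process can miss nonlinearity. If the population regression quantiles do not cross, they define a linear quantile model with the same quantile coefficients, whatever the true conditional quantiles are.

We show that composite losses behave differently. Given the first two moments of $X$, the map $\rho\mapsto\theta(\rho)$ determines the joint distribution of $(X,Y)$, with all its nonlinearities and interactions, unless the slopes satisfy a polynomial identity. Overlap, $\beta_j(\rho)\equiv b_j$, is the simplest such identity. In this wider sense, overlap is the only obstruction to a complete description.

Now let $X=(D,Z)$, where the coefficients of $D$ overlap and those of $Z$ vary. We show that, generically, overlap is equivalent to $\mathbb E(D\mid Y-b^TD,Z)$ being affine in $Z$. For a binary treatment, agreement of one coefficient across losses then certifies a constant effect at every quantile and every covariate value. We also show that a weighted average of the linear estimators of $b$ attains the efficiency bound of the model in which $Z$ acts nonparametrically. The gain comes from the disagreement among the models about $Z$, and it can vanish under complete overlap.

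Efficiency from combining losses is known for correctly specified linear models (Portnoy and Koenker (1989); Zhao and Xiao (2014)), where it matches the adaptive bound of Bickel (1982). Feng et al. (2024) found the best single convex loss for independent errors. In those settings the score is a function of one residual. Here it is an arbitrary function of the residual and $Z$. Carrasco and Florens (2014) showed that a family of moment conditions is efficient when its closed span contains the score. Our contribution is to prove this spanning property for misspecified linear fits. Estimation through a model for $\mathbb E(D\mid Z)$ goes back to Robins, Mark, and Newey (1992). Koenker and Bassett (1982) and Schultheiss, Bühlmann, and Yuan (2024) compared coefficients across fits to obtain diagnostics.

The identification proof borrows two ideas. One is the envelope argument by which an allocation rule determines payoffs in mechanism design (Myerson (1981); Milgrom and Segal (2002)). The other is the role of algebraic hypersurfaces in the Cramér–Wold theorem (Bélisle, Massé, and Ransford (1997); Cuesta-Albertos, Fraiman, and Ransford (2007)). That theorem takes the distributions of projections as given. Here only minimizers are given, and the available directions depend on the unknown distribution.

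Section 2 gives an inversion formula and the completeness theorem. Section 3 characterizes partial overlap and constructs the efficient estimator. Section 4 contains examples, and Section 5 discusses limitations. All proofs are in the Appendix.

## 2. Linear Models under All Losses

### 2.1. Models and notations

Let $P$ be the distribution of $(X,Y)$, $\tilde X=(1,X^T)^T$, and $\Sigma=\mathbb E\tilde X\tilde X^T$. We write $\psi=\rho'$. Let $\mathcal L_m$ consist of the $\rho\in C^3(\mathbb R)$ with
$$\rho(0)=0,\qquad|\psi(0)|\le m,\qquad m^{-1}\le\psi'\le m,\qquad|\psi''|\le m,$$
and take $\mathcal L=\bigcup_{m\ge1}\mathcal L_m$ as the class of losses. Up to additive constants, its members are limits of positively weighted sums of the squared loss $q(r)=r^2/2$ and shifted check losses. We use the following assumptions.

**A1.** $\mathbb E(|X|^2+Y^2)<\infty$, and $\Sigma$ is nonsingular.

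**A2.** $\mathbb E\exp\{c(|X|+|Y|)\}<\infty$ for some $c>0$.

**A3.** On some open ball of $\mathbb R^{p+1}$, $P$ is bounded below by a positive multiple of Lebesgue measure.

Under A1 the minimizer (1.1) exists and is unique for each $\rho\in\mathcal L$. Assumption A3 is used only for converse statements. We call $\rho\mapsto\theta(\rho)$ the *coefficient map* and $\mathcal B=\{\beta(\rho):\rho\in\mathcal L\}$ the *slope set*. Covariate $j$ *overlaps* if $\beta_j(\rho)$ is constant on $\mathcal L$. The residual, Hessian, and influence function of a fit are
$$R_\rho=Y-\theta(\rho)^T\tilde X,\qquad H_\rho=\mathbb E\{\psi'(R_\rho)\tilde X\tilde X^T\},\qquad H_\rho^{-1}\tilde X\psi(R_\rho).$$

### 2.2. Inversion of the coefficient map

As $c$ increases, the coefficients of the composite loss $\rho+cq$ move from $\theta(\rho)$ to the least squares coefficients. Define
$$T(\rho)=\frac12\int_0^\infty\{\theta(\rho+cq)-\theta(q)\}^T\,\Sigma\,\{\theta(\rho+cq)-\theta(q)\}\,dc,\tag{2.1}$$
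$$\dot T(\rho;t)=\frac{d}{d\tau}\Big[T\big(\rho+\tau\{\cos(t\,\cdot)-1\}\big)+i\,T\big(\rho+\tau\sin(t\,\cdot)\big)\Big]_{\tau=0}.$$
These quantities depend only on $\Sigma$ and the coefficient map.

**Theorem 1.** *Under A1, $T$ is finite and $\dot T$ exists. For every $\rho\in\mathcal L$ and $t\ne0$, with $q_t(r)=r^2/2+\pi r/t$,*
$$\mathbb E\,e^{itR_\rho}=\tfrac12\dot T(q_t;t)-\dot T(\rho;t).\tag{2.2}$$

Thus the locations of the minima determine the distribution of every residual. No value of any risk is needed.

### 2.3. Completeness of the coefficient map

**Theorem 2.** *Under A1 and A2, the following are equivalent.*

*(a) $\mathcal B$ has nonempty interior in $\mathbb R^p$.*

*(b) No nonzero polynomial vanishes on $\mathcal B$.*

*(c) $\operatorname{Cov}\{\mathbb E(X\mid R_\rho)\}$ is nonsingular for some $\rho\in\mathcal L$.*

*They imply both of the following.*

*(d) $P$ is the only distribution satisfying A1 with the given $\Sigma$ and coefficient map.*

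*(e) The coordinates of the influence functions, over $\rho\in\mathcal L$, and the entries of $\tilde X\tilde X^T$ span a dense subspace of $L^2(P)$.*

*If A3 also holds, all five statements are equivalent. When they fail, an infinite-dimensional family of distributions shares the coefficient map and the covariate distribution of $P$.*

The matrix in (c) is the sliced inverse regression matrix of Li (1991), computed from a residual. The condition is easy to meet. It holds whenever the $p$ vectors $\operatorname{Cov}(X,R_q^m)$, $m=2,\ldots,p+1$, are linearly independent. It also holds for the empirical distribution of any dataset with a full-rank design and distinct least squares residuals.

Statement (e) is the statistical form of (d). Every square integrable influence function can be approximated by that of a linear combination of regression coefficients and covariate moments of order at most two.

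Theorem 2 applies directly to randomized experiments, where the two arms have the same covariate distribution. Suppose both arms satisfy A1, and one satisfies A2 and (c). Then the arms have equal slopes and intercepts differing by $b$, for every loss, if and only if treatment shifts the whole conditional distribution by $b$ at almost every covariate value.

## 3. Adaptive Composite M-estimation under Partial Overlap

### 3.1. The overlapping structure

Let $X=(D^T,Z^T)^T$ with $Z\in\mathbb R^d$ and $1\le d<p$. An invertible affine change of $Z$ affects neither the residuals nor the coefficient of $D$, so we take $\mathbb EZ=0$ and $\operatorname{Cov}(Z)=I$. Let $b$ be the least squares coefficient of $D$, and put $\varepsilon=Y-b^TD$.

Let $(a(\rho),\gamma(\rho))$ be the intercept and slope when $\varepsilon$ is regressed on $Z$ alone under the loss $\rho$. Define
$$S_\rho=\psi\{\varepsilon-a(\rho)-\gamma(\rho)^TZ\},\qquad\mathcal E=\{h\in L^2(\varepsilon,Z):\mathbb E(hS_\rho)=0\text{ for all }\rho\in\mathcal L\}.$$
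By the first-order conditions, $\mathcal E$ contains the affine functions of $Z$. Both the meaning and the value of overlap depend on what else it contains.

Let $\Gamma_M(t,u)$ be the $d\times M$ matrix of polynomials with columns
$$v_m(t,u)=\mathbb E\{Z(t\varepsilon+u^TZ)^m\},\qquad m=1,\ldots,M,$$
and let $r_0=\max_{u\in\mathbb R^d}\operatorname{rank}\Gamma_M(0,u)$. Every $d\times d$ minor of $\Gamma_M$ is divisible by $t^{d-r_0}$. The next assumption excludes further degeneracy.

**A4.** For some $M$: (i) $\Gamma_M(1,u)$ has rank $d$ for every $u\in\mathbb C^d$; (ii) some $d\times d$ minor of $\Gamma_M(t,u)$ is not divisible by $t^{d-r_0+1}$.

**Lemma 1.** *Suppose A1 and A2 hold.*

*(a) If $d=1$, then A4 holds if and only if $\gamma(\rho)$ is not constant.*

*(b) Fix a distribution of $Z$ that has a density, and let $M\ge2d$. As the conditional distribution of $\varepsilon$ varies, the vector of mixed moments $\mathbb E(\varepsilon^kZ^\nu)$, $k\ge1$, $k+|\nu|\le M+1$, ranges over a set with nonempty interior. A4 holds outside the zero set of a nonzero polynomial in these moments.*

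We say that $Z$ has a *rotational symmetry* if there is an antisymmetric $B\neq0$ such that $e^{\tau B}Z$ has the distribution of $Z$ for all real $\tau$. This is impossible when $d=1$.

**Theorem 3.** *Suppose A1 and A2 hold.*

*(a) $D$ overlaps if and only if each coordinate of $\mathbb E(D\mid\varepsilon,Z)$ lies in $\mathcal E$. If $\{\gamma(\rho):\rho\in\mathcal L\}$ has nonempty interior, then $\mathcal E$ is finite-dimensional.*

*(b) If A4 holds and $Z$ has no rotational symmetry, then $\mathcal E$ is the space of affine functions of $Z$. Hence $D$ overlaps if and only if, for some vector $c_0$ and matrix $C$,*
$$\mathbb E(D\mid Y-b^TD,\,Z)=c_0+CZ.\tag{3.1}$$

For binary $D$, (3.1) says that $Y-bD$ is independent of $D$ given $Z$, and that the propensity score is affine. No interaction or nonlinear term appears in any of the fitted models.

### 3.2. Efficient estimation of the overlapping coefficients

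Theorem 3 points to the following model.

**A5.** $\varepsilon$ is independent of $D$ given $Z$, $\mathbb E(D\mid Z)$ is affine, and $\Omega(Z)=\operatorname{Cov}(D\mid Z)$ is bounded. Given $Z=z$, $\varepsilon$ has an absolutely continuous density $f(e\mid z)$, and the score $s=-(\partial_ef/f)(\varepsilon\mid Z)$ satisfies $\mathbb Es^2<\infty$.

Here $Z$ may affect the location, scale, and shape of the response in any way. Randomized experiments with a constant treatment effect are a leading case. Put
$$V=D-\mathbb E(D\mid Z),\qquad\mathcal I=\mathbb E(s^2VV^T).$$
The submodel $Y=b^TD+\delta^TV+\varepsilon$, with $f$ known, has coefficient $b+\delta$ and score $Vs$ at $\delta=0$. By the convolution theorem, no regular estimator of $b$ has asymptotic covariance smaller than $\mathcal I^{-1}$ (Bickel et al. (1993)).

The next lemma is the reason this bound is attainable. It allows rotational symmetries, so it covers normal covariates.

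**Lemma 2.** *Under A1, A2, A4, and A5, the score $s$ lies in the closed linear span of $\{S_\rho:\rho\in\mathcal L\}$.*

To construct the estimator, fix losses $\rho_k\in\mathcal L_k$, $k\ge1$, with the following property. For every $m$ and $\rho\in\mathcal L_m$, some sequence of them lies in $\mathcal L_m$ and has derivatives converging pointwise to $\psi$. Such a list exists because $C(\mathbb R)$ is separable under locally uniform convergence and repetitions are allowed. It does not depend on $P$.

Given $n$ independent observations, with empirical mean $\mathbb P_n$, choose $K\to\infty$ with $\log K=o(\log n)$. Compute the separate linear M-estimators $\hat\theta_1,\ldots,\hat\theta_K$. Estimate the set of overlapping covariates by
$$\hat{\mathcal O}=\{j:\max_{k\le K}|\hat\beta_{kj}-\hat\beta_{1j}|\le n^{-1/4}\}.$$
Let $\hat b_k$ and $\hat\varphi_k$ be the $\hat{\mathcal O}$-coordinates of $\hat\beta_k$ and of its plug-in influence function. With square matrices $W_k$ and the Frobenius norm, set
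$$\hat W=\operatorname*{argmin}_{\sum_kW_k=I}\Big\{\mathbb P_n\Big|\sum_{k=1}^KW_k\hat\varphi_k\Big|^2+\frac1K\sum_{k=1}^K\|W_k\|^2\Big\},\qquad\hat b=\sum_{k=1}^K\hat W_k\hat b_k.\tag{3.2}$$
The procedure is not told which covariates form $D$.

**Theorem 4.** *Under A1, A2, A4, and A5, the overlapping covariates are exactly the coordinates of $D$, and $\hat{\mathcal O}$ equals this set with probability tending to one. Moreover,*
$$\sqrt n(\hat b-b)=\sqrt n\,\mathbb P_n(\mathcal I^{-1}Vs)+o_p(1)\xrightarrow{d}N(0,\mathcal I^{-1}),$$
*and the empirical second moment matrix of $\sum_k\hat W_k\hat\varphi_k$ converges in probability to $\mathcal I^{-1}$.*

By Lemma 1, when $d=1$ the assumption A4 says only that the overlap is partial rather than complete. The weights in (3.2) may be negative. This is needed in general, because a positively weighted composite loss has a score that is monotone in $\varepsilon$, while $s$ need not be.

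For polynomial scores, finitely many models suffice. For odd $M$, let $\mathcal C_M$ be the set of polynomials $\rho$ of degree $M+1$ with $\rho(0)=0$ and $\rho''>0$. Define $S_\rho$ as before.

**Theorem 5.** *Suppose A1, A2, and A4 hold and $Z$ has no rotational symmetry. Let $M$ be odd and sufficiently large, and let $K=\binom{M+d+1}{d+1}-d-1$. For Lebesgue-almost every $(\rho_1,\ldots,\rho_K)\in\mathcal C_M^K$, the $S_{\rho_k}$ span all polynomials in $(\varepsilon,Z)$ of degree at most $M$ that are orthogonal to $1$ and $Z$.*

*If A5 holds and $s$ is a polynomial of degree at most $M$, then a fixed matrix-weighted average of these $K$ estimators of $b$ has influence function $\mathcal I^{-1}Vs$. When $d=1$, any odd $M$ for which A4 holds is sufficiently large.*

When $(\varepsilon,Z)$ has a density, $K$ is exactly the dimension of this polynomial space. Each linear fit therefore supplies one new term of a full polynomial expansion.

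## 4. Examples

Throughout this section, the error $e$ is independent of $X$, centered and nondegenerate, with an exponential moment.

### 4.1. Linear location-scale model

Let $Y=X^T\beta^0+\sigma(X)e$ with $\sigma(X)=\sigma_0+X^T\gamma^0$. If $X$ is standard normal, as in the simulations of Shin, Fine, and Liu (2016), then the part of $X$ orthogonal to $\gamma^0$ is centered and independent of $(X^T\gamma^0,e)$. As in Li and Duan (1989), $\mathcal B$ lies on the line $\beta^0+\mathbb R\gamma^0$. For $p\ge2$, under A3, the linear fits do not determine the model.

Suppose instead that $X$ has finite support, on which $\sigma$ is positive and one-to-one. Then
$$\operatorname{Cov}(c^TX,R_q^{2m})=\mathbb E(e^{2m})\operatorname{Cov}\{c^TX,\sigma(X)^{2m}\}.$$
By polynomial interpolation, this vanishes for all $m$ only if $c=0$. Hence Theorem 2(c) holds, and the linear fits and $\Sigma$ determine $P$.

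### 4.2. Nonlinear regression model

Let $Y=bD+Z^2+\sigma e$ with $e$ standard normal and $\sigma>0$. Take $D$ and $Z$ to be bounded independent scalars, with $Z$ standardized and $m_k=\mathbb EZ^k$. The least squares estimator of $b$ has asymptotic variance $(\sigma^2+m_4-m_3^2-1)/\operatorname{Var}(D)$, and
$$\mathbb E(ZR_q^2)=m_5-2m_3m_4+m_3^3.$$
If this number is nonzero, A4 holds with $M=3$. By Theorem 5, eight linear fits under convex quartic losses combine to give the variance $\sigma^2/\operatorname{Var}(D)$. This is the variance available when the term $Z^2$ is known, and the gain over least squares is unbounded as $\sigma\to0$.

Now let $Z$ be symmetric, with $Z^2$ nondegenerate. Then $\mathbb E(Z\mid\varepsilon)=0$, the overlap is complete, and every $S_\rho$ is a function of $\varepsilon$. By (A.6) below and the Cauchy–Schwarz inequality, every fixed weighted average has asymptotic variance at least
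$$\frac1{\operatorname{Var}(D)\,\mathbb E[\{\mathbb E(s\mid\varepsilon)\}^2]}>\frac{\sigma^2}{\operatorname{Var}(D)}.$$
Partial overlap can thus be worth more than complete overlap.

## 5. Concluding Remarks

Linear models fitted under all convex losses describe the conditional distribution completely, unless their slopes obey an algebraic constraint. Under partial overlap, the varying coefficients make the residuals sweep through an open set of directions. This turns overlap into a nonparametric restriction and gives composite estimation its full efficiency.

The dimension $p$ is fixed here, and Theorem 4 is pointwise in $P$. Section 4.2 suggests slow convergence near complete overlap, and we give no finite-sample guarantee. For $d\ge2$, A4 is a generic sufficient condition, and we do not claim it is necessary. We also leave open when $\Sigma$ can itself be recovered from the coefficient map.

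## Appendix: Proofs

We use two standard facts. First, a finite signed measure with an exponential moment has a real-analytic Fourier transform. It is therefore zero if all its moments vanish, or if its Fourier transform vanishes on an open set. Under A2 this applies to $h\,dP$ for every $h\in L^2(P)$.

Second, let $\mathcal V$ be the space of $\eta\in C^3(\mathbb R)$ with $\eta(0)=0$ and $\eta'',\eta'''$ bounded. For $\rho\in\mathcal L$ and $\eta\in\mathcal V$, we have $\rho+\tau\eta\in\mathcal L$ for small $|\tau|$. By the implicit function theorem, $\theta$ is continuously differentiable along finite-dimensional families of such perturbations, with
$$\frac d{d\tau}\theta(\rho+\tau\eta)\Big|_{\tau=0}=H_\rho^{-1}\,\mathbb E\{\tilde X\eta'(R_\rho)\}.\tag{A.1}$$

### A.1. Proof of Theorem 1

We prove a version for signed measures, needed below. Keep $\theta(\cdot)$ as the coefficient map of $P$. Let $\mu$ be a finite signed measure with finite absolute second moments such that
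$$\int\tilde x\,\psi(y-\theta(\rho)^T\tilde x)\,d\mu=0\quad\text{for all }\rho\in\mathcal L.\tag{A.2}$$
Define $T_\mu$ by (2.1) with $\Sigma_\mu=\int\tilde x\tilde x^Td\mu$ in place of $\Sigma$. Put
$$G_\eta(\theta)=\int\eta(y-\theta^T\tilde x)\,d\mu,\qquad\Phi(\rho)=G_\rho(\theta(\rho)).$$
Condition (A.2) says that $\nabla G_\rho(\theta(\rho))=0$. By the chain rule, whenever $\rho+\tau\eta\in\mathcal L$,
$$\frac d{d\tau}\Phi(\rho+\tau\eta)=G_\eta(\theta(\rho+\tau\eta)).\tag{A.3}$$

Write $\theta_*=\theta(q)$ and $\theta_c=\theta(\rho+cq)$. The function $G_q$ is quadratic and stationary at $\theta_*$, so
$$G_q(\theta)-G_q(\theta_*)=\tfrac12(\theta-\theta_*)^T\Sigma_\mu(\theta-\theta_*).$$
Consider
$$N(c)=\Phi(\rho+cq)-cG_q(\theta_*)=G_\rho(\theta_c)+c\{G_q(\theta_c)-G_q(\theta_*)\}.$$
By (A.3), $N'(c)=G_q(\theta_c)-G_q(\theta_*)$. Since $\theta_c=\theta(q+\rho/c)=\theta_*+O(1/c)$, the derivative $N'$ is integrable and $N(c)\to G_\rho(\theta_*)$ as $c\to\infty$. Hence
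$$T_\mu(\rho)=G_\rho(\theta_*)-\Phi(\rho).$$

Let $C_\rho(t)=\int\exp\{it(y-\theta(\rho)^T\tilde x)\}\,d\mu$. Differentiating the last display with (A.3) gives
$$\dot T_\mu(\rho;t)=C_q(t)-C_\rho(t).$$
The loss $q_t$ has the least squares slope, and its intercept is $\alpha(q)+\pi/t$. Thus $C_{q_t}(t)=-C_q(t)$ and $\dot T_\mu(q_t;t)=2C_q(t)$. It follows that
$$C_\rho(t)=\tfrac12\dot T_\mu(q_t;t)-\dot T_\mu(\rho;t).\tag{A.4}$$
Taking $\mu=P$ proves the theorem. ∎

### A.2. Proof of Theorem 2

We may assume $\mathbb EX=0$. Clearly (a) implies (b).

*(b) implies (c).* Consider the polynomials $M_m(\beta)=\mathbb E(Y-\beta^TX)^m$, $m\ge2$. Let $r\ge1$ be the largest dimension, over $\beta\in\mathbb R^p$, of the span of their gradients. Choose $r$ of them whose Jacobian has a nonzero $r\times r$ minor $\Delta$. By (b), $\Delta(\beta(\rho))\ne0$ for some $\rho$. Near $\beta(\rho)$, the chosen gradients are independent and span all the others.

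Suppose $r<p$. The common level set of the chosen polynomials then contains a nonconstant smooth curve through $\beta(\rho)$, and every $M_m$ is constant along it. By A2, the distribution of $Y-\beta^TX$ is constant along the curve. This contradicts the uniqueness of the minimizer (1.1).

Hence $r=p$, and the vectors $\mathbb E\{X(Y-\beta(\rho)^TX)^m\}$ span $\mathbb R^p$. So $c^T\mathbb E(X\mid R_\rho)=0$ forces $c=0$, which is (c).

*(c) implies (a).* Suppose $\tilde c$ is orthogonal to $\mathbb E\{\tilde X\eta'(R_\rho)\}$ for every $\eta\in\mathcal V$. The functions $\eta'$ include all sines and cosines, so $\mathbb E(\tilde c^T\tilde X\mid R_\rho)=0$. By (c), $\tilde c=0$. Thus the derivatives (A.1) span $\mathbb R^{p+1}$. The inverse function theorem, applied to $p+1$ suitable perturbations, shows that $\beta(\rho)$ is interior to $\mathcal B$.

*(a) implies (d).* Let $P'$ satisfy A1 and have the same $\Sigma$ and coefficient map. By Theorem 1, $Y-\beta^TX$ has the same distribution under $P$ and $P'$ for each $\beta\in\mathcal B$. The set $\mathcal B$ contains $p+1$ affinely independent points, so $P'$ also satisfies A2. The Fourier transform of $P-P'$, in the variables dual to $(y,x)$, vanishes on the open set
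$$\{(t,-t\beta):t\ne0,\ \beta\in\operatorname{int}\mathcal B\}.$$
Hence $P=P'$.

*(a) implies (e).* Let $h\in L^2(P)$ be orthogonal to all the listed functions, and put $d\mu=h\,dP$. Then (A.2) holds and $\Sigma_\mu=0$, so $T_\mu\equiv0$. By (A.4), the Fourier transform of $\mu$ vanishes on the same open set. Hence $h=0$.

*The converse.* Assume A3, and let a nonzero polynomial $\Delta$ of degree $k$ vanish on $\mathcal B$. Define the homogeneous polynomial $\Delta_0(t,u)=t^k\Delta(-u/t)$. For a nonzero smooth $\chi$ with compact support in the ball of A3, put
$$g=\partial_y\,\Delta_0(\partial_y,\partial_x)^2\chi.$$
Its Fourier transform is a nonzero constant times $t\,\Delta_0(t,u)^2\hat\chi(t,u)$. In particular, $\chi\mapsto g$ is injective.

This transform and its $u$-gradient vanish at $(t,-t\beta)$ for all real $t$ and all $\beta\in\mathcal B$. Therefore the image of the measure $\tilde x\,g\,dx\,dy$ under $(x,y)\mapsto y-\beta^Tx$ is zero, and $g\,dx\,dy$ satisfies (A.2). Also, $\int g\,dy=0$ for every $x$.

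For small $|\delta|$, $P+\delta g\,dx\,dy$ is thus a probability distribution with the same covariate distribution and first-order conditions as $P$. By strict convexity it has the same coefficient map, so (d) fails. The density of $g\,dx\,dy$ with respect to $P$ is bounded, nonzero, and orthogonal to all the functions in (e). So (e) fails too. ∎

### A.3. Proof of Lemma 1

(a) Here $v_1(t,u)=t\,\mathbb E(Z\varepsilon)+u$, so $r_0=1$ and A4(ii) holds. The only complex zero of $v_1(1,\cdot)$ is $u_0=-\gamma(q)$. Thus A4 fails if and only if $v_m(1,u_0)=0$ for all $m$, that is, if and only if $\mathbb E(Z\mid\varepsilon+u_0Z)=0$.

In that case, the slope $-u_0$ with a suitable intercept solves the first-order conditions for every loss. Otherwise Theorem 2(c) holds for $(Z,\varepsilon)$, and $\gamma(\rho)$ is not constant.

(b) The attainable moment vectors form a convex set. If it lay in a hyperplane, there would be polynomials $g_k$, not all zero, for which $\sum_{k\ge1}\mathbb E\{\varepsilon^kg_k(Z)\}$ is constant. Taking $\varepsilon=a1_A(Z)$, for all real $a$ and Borel $A$, gives $g_k(Z)=0$ almost surely. This is impossible because $Z$ has a density. So the set has nonempty interior.

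For A4(i), regard the mixed moments as complex variables. Write $\Gamma_M(1,u)=F+N(u,\omega)$, where $F$ has columns $\mathbb E(Z\varepsilon^m)$ and $\omega$ collects the other mixed moments. The $d\times M$ matrices $L$ of rank less than $d$ form a variety of codimension $M-d+1>d$. The moments violating A4(i) lie in the image of the polynomial map
$$(u,\omega,L)\mapsto(L-N(u,\omega),\,\omega).$$
Its domain has smaller dimension than its target, so the image lies in a proper algebraic subset.

For A4(ii), fix a real $u\ne0$ with $\operatorname{rank}\Gamma_M(0,u)=r_0$. Choose a $d\times d$ submatrix $A(t)$ of $\Gamma_M(t,u)$ with $\operatorname{rank}A(0)=r_0$. We have $\partial_tv_m(0,u)=\nabla_u\mathbb E\{\varepsilon(u^TZ)^m\}$. As the moments vary, this is the gradient at $u\neq0$ of an arbitrary form of degree $m$, and different $m$ involve different moments. Hence $A'(0)$ is arbitrary.

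After fixed invertible row and column operations, $A(0)=\operatorname{diag}(I_{r_0},0)$. The coefficient of $t^{d-r_0}$ in $\det A(t)$ is then the determinant of the lower right block of $A'(0)$, read as $1$ if $r_0=d$. This is a nonzero polynomial in the moments. ∎

### A.4. Proof of Theorem 3

By the first-order conditions and uniqueness, $D$ overlaps if and only if $\mathbb E(DS_\rho)=0$ for all $\rho$. This is the first assertion of (a).

*Step 1: a rational multiplier.* Let $h\in\mathcal E$ with $\mathbb Eh=0$, and put $h_m(t,u)=\mathbb E\{h\,(t\varepsilon+u^TZ)^m\}$. Fix $\rho$ and let $R=\varepsilon-a(\rho)-\gamma(\rho)^TZ$.

Suppose $\eta\in\mathcal V$ satisfies $\mathbb E\eta'(R)=0$ and $\mathbb E\{Z\eta'(R)\}=0$. For small $\tau\neq0$, the loss $\rho+\tau\eta$ has the same coefficients as $\rho$. Hence $\eta'(R)=(S_{\rho+\tau\eta}-S_\rho)/\tau$ is orthogonal to $h$.

A linear functional that vanishes on the common kernel of finitely many others is a combination of them. This step also underlies Osband's principle (Dimitriadis, Fissler, and Ziegel (2022)). So there are $\lambda_0$ and $\lambda$ such that $h-\lambda_0-\lambda^TZ$ is orthogonal to $\eta'(R)$ for all $\eta\in\mathcal V$. Thus $\mathbb E(h-\lambda_0-\lambda^TZ\mid R)=0$, and $\lambda_0=0$. At every $u=-\gamma(\rho)$ we obtain a vector $\lambda(u)$ with
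$$h_m(1,u)=\lambda(u)^Tv_m(1,u)\quad\text{for all }m\ge1.\tag{A.5}$$

Suppose these points $u$ cover an open set. By Theorem 2(c), applied to $(Z,\varepsilon)$, some columns $v_{m_1},\ldots,v_{m_d}$ have a determinant that is not identically zero. By Cramer's rule, $\lambda$ is rational on a smaller open set. Then (A.5) holds as an identity of rational functions.

If $h_{m_1},\ldots,h_{m_d}$ are zero, then $\lambda=0$, every $h_m$ is zero, and $h=0$. So $h\mapsto(h_{m_1},\ldots,h_{m_d})$ is an injective linear map into a finite-dimensional space. This proves (a).

*Step 2: under A4 the multiplier is affine.* Condition A4(i) at $u=-\gamma(q)$ gives Theorem 2(c) for $(Z,\varepsilon)$, so Step 1 applies. Let $\Delta_j(u)$ be the $d\times d$ minors of $\Gamma_M(1,u)$. Each $\Delta_j\lambda$ is polynomial by Cramer's rule. The $\Delta_j$ have no common complex zero, so Hilbert's Nullstellensatz gives polynomials $g_j$ with $\sum_jg_j\Delta_j=1$. Hence $\lambda=\sum_jg_j\Delta_j\lambda$ is polynomial.

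Let $A(t,u)$ be the submatrix in A4(ii). By homogeneity, the entries of $\lambda(u/t)^TA(t,u)$ are among the $h_m(t,u)$, so they are bounded as $t\to0$. For real $u$ outside an algebraic hypersurface, $|\det A(t,u)|\ge c_u|t|^{d-r_0}$ for small $t$, with $c_u>0$. Since $\operatorname{rank}A(0,u)\le r_0$, multilinearity shows that the minors of order $d-1$ are $O(|t|^{d-1-r_0})$. Therefore $\lambda(u/t)=O(1/|t|)$ for such $u$, and $\lambda$ has degree at most one.

Write $\lambda(u)=a+B^Tu$, and replace $h$ by $h-a^TZ$. Then (A.5) becomes $t\,h_m(t,u)=u^TBv_m(t,u)$, which also holds for $m=0$. Powers of linear forms span the polynomials, so
$$\mathbb E\{h\,\partial_eg(\varepsilon,Z)\}=\mathbb E\{(BZ)^T\nabla_zg(\varepsilon,Z)\}\quad\text{for every polynomial }g.\tag{$*$}$$

*Step 3: $B$ generates a symmetry.* Taking $g=(u^Tz)^2$ shows that $B$ is antisymmetric. For a polynomial $g_0(z)$, apply $(*)$ to $g(z)=g_0(e^{\tau B}z)$. This gives $\frac d{d\tau}\mathbb Eg_0(e^{\tau B}Z)=0$. By A2, $e^{\tau B}Z$ has the distribution of $Z$.

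Without rotational symmetry, $B=0$. Then $(*)$ makes $h$ orthogonal to all polynomials, so $h=0$. The original $h$ was therefore affine in $Z$. ∎

### A.5. Proof of Lemma 2

We must show that $\mathbb E(hs)=0$ for all $h\in\mathcal E$. Since $\mathbb E(s\mid Z)=0$, we may subtract from $h$ an affine function of $Z$. By the preceding proof, we may then assume $(*)$ with $B$ antisymmetric.

Let $P_\xi$ be the distribution of $\xi=(\varepsilon,Z)$. By A2 and analytic continuation, $(*)$ extends to $g=\exp\{i(te+u^Tz)\}$. Thus the vector measure $(h,-Bz)\,dP_\xi$ has zero divergence.

Let $\xi_\sigma=\xi+\sigma N$, with $N$ an independent standard normal vector, and let $\pi_\sigma$ be its density. Put $h_\sigma(w)=\mathbb E(h\mid\xi_\sigma=w)$ and $s_\sigma(w)=\mathbb E(s\mid\xi_\sigma=w)$. Integration by parts gives $\partial_e\pi_\sigma=-s_\sigma\pi_\sigma$. Convolving the vector measure with the normal density gives the field
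$$J=\big(h_\sigma\pi_\sigma,\ -B\{z\pi_\sigma+\sigma^2\nabla_z\pi_\sigma\}\big),$$
which is smooth, integrable, and divergence free.

For $\delta>0$, the function $g=\log(1+\pi_\sigma/\delta)$ is smooth and bounded, with bounded gradient. A cutoff argument gives $\int J^T\nabla g=0$. By antisymmetry $(B\nabla_z\pi_\sigma)^T\nabla_z\pi_\sigma=0$, so the $z$-coordinates contribute
$$-\int(Bz)^T\nabla_z(\pi_\sigma-\delta g)=-\int\operatorname{div}_z\{(\pi_\sigma-\delta g)Bz\}=0.$$
Here both the field in braces and its divergence are integrable. The first coordinate therefore yields
$$\int h_\sigma s_\sigma\,\frac{\pi_\sigma}{\pi_\sigma+\delta}\,\pi_\sigma=0.$$
Letting $\delta\to0$ and using dominated convergence, we get $\mathbb E\{h_\sigma(\xi_\sigma)s_\sigma(\xi_\sigma)\}=0$.

Finally, $\mathbb E\{F(\xi)\mid\xi_\sigma\}\to F(\xi)$ in $L^2$ as $\sigma\to0$, for every $F\in L^2(P_\xi)$. For bounded Lipschitz $F$ this holds because the conditional mean approximates $F(\xi)$ at least as well as $F(\xi_\sigma)$ does. The general case follows by density and contraction. Hence $\mathbb E(hs)=0$. ∎

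### A.6. Proof of Theorem 4

*Step 1: population weights.* By A5, $\mathbb E(D\mid\varepsilon,Z)$ is affine in $Z$, so $D$ overlaps. By A4 and Theorem 2, the slopes $\gamma(\rho)$ cover an open set. So no coordinate of $Z$ overlaps, in any affine coordinate system.

Suppose a sequence of losses in $\mathcal L_m$ has derivatives converging pointwise to that of $\rho\in\mathcal L_m$. Strong convexity and dominated convergence show that their coefficients converge to $\theta(\rho)$, and that the corresponding functions $S$ converge to $S_\rho$ in $L^2$. Thus each coefficient of $Z$ is nonconstant along the list $(\rho_k)$. By Lemma 2, $s$ lies in the closed span of the $S_k=S_{\rho_k}$.

Use $(V,1,Z)$ as regressors. This leaves the coefficient of $D$ unchanged. Since $\mathbb E(V\mid\varepsilon,Z)=0$, the Hessians are block diagonal. The $D$-coordinates of the $k$th influence function are therefore
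$$\varphi_k=A_k^{-1}VS_k,\qquad A_k=\mathbb E\{\psi_k'(R_{\rho_k})\Omega(Z)\}=\mathbb E\{S_k\,s\,\Omega(Z)\}.\tag{A.6}$$
The last equality is integration by parts given $Z$.

The matrix $\mathcal I$ is positive definite, because $\mathbb E(s^2\mid Z)>0$ and $\mathbb E\,\Omega(Z)$ is positive definite by A1. Put $\varphi_*=\mathcal I^{-1}Vs$ and $\varphi_W=\sum_kW_k\varphi_k$. By (A.6), $\mathbb E(\varphi_k\varphi_*^T)=\mathcal I^{-1}=\mathbb E(\varphi_*\varphi_*^T)$. Whenever $\sum_kW_k=I$, it follows that
$$\mathbb E|\varphi_W|^2=\operatorname{tr}\mathcal I^{-1}+\mathbb E|\varphi_W-\varphi_*|^2.\tag{A.7}$$

Let a finite sum $g=\sum_kc_kS_k$ approach $s$ in $L^2$. As $\Omega$ is bounded, $A=\sum_kc_kA_k=\mathbb E(gs\Omega)$ approaches $\mathcal I$. The weights $W_k=c_kA^{-1}A_k$ sum to $I$, and $\varphi_W=A^{-1}Vg$ approaches $\varphi_*$ in $L^2$.

Let $W^{(n)}$ minimize the population version of the criterion in (3.2). The penalty of any fixed finite set of weights tends to zero as $K\to\infty$. Comparing $W^{(n)}$ with the weights just constructed and using (A.7), we obtain
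$$\mathbb E|\varphi_{W^{(n)}}-\varphi_*|^2\to0.\tag{A.8}$$

*Step 2: uniform expansions.* Write $O_*(a_n)$ for a term that is $O_p(K^Ca_n)$ for some constant $C$, uniformly over $k,l\le K$. Since $K=n^{o(1)}$, we have $O_*(n^{-1/2})=o_p(n^{-1/4})$.

Because $\rho_k\in\mathcal L_K$, the population risks have Hessians at least $cI/K$ everywhere, for a constant $c>0$. The same holds for the empirical risks with probability tending to one. It follows that $|\theta(\rho_k)|\le CK^2$ and $|\psi_k(R_{\rho_k})|\le CK^3(1+|X|+|Y|)$.

By Chebyshev's inequality and a union bound, the quantities
$$\mathbb P_n\{\tilde X\psi_k(R_{\rho_k})\},\qquad(\mathbb P_n-\mathbb E)\{\psi_k'(R_{\rho_k})\tilde X\tilde X^T\},\qquad(\mathbb P_n-\mathbb E)(\varphi_k\varphi_l^T)$$
are all $O_*(n^{-1/2})$. Strong convexity then gives $\hat\theta_k-\theta(\rho_k)=O_*(n^{-1/2})$. With Step 1, this proves the claim about $\hat{\mathcal O}$, and we work on the event that $\hat{\mathcal O}$ is correct. Taylor expansion, with $|\psi_k'|\le K$ and $|\psi_k''|\le K$, gives
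$$\hat b_k-b=\mathbb P_n\varphi_k+O_*(n^{-1}),\qquad\mathbb P_n(\hat\varphi_k\hat\varphi_l^T)=\mathbb E(\varphi_k\varphi_l^T)+O_*(n^{-1/2}).\tag{A.9}$$

*Step 3: estimated weights.* The sample and population criteria in (3.2) are quadratic forms, minimized over the same affine set. Their matrices are at least $I/K$, and by (A.9) they differ by $O_*(n^{-1/2})$ in operator norm. Comparison with $W=(I,0,\ldots,0)$ shows that both minimizers have norm $O_p(K^{1/2})$. Subtracting their first-order conditions gives $\hat W-W^{(n)}=O_*(n^{-1/2})$. Hence
$$\sqrt n(\hat b-b)=\sqrt n\,\mathbb P_n\varphi_{W^{(n)}}+o_p(1).$$
The weights $W^{(n)}$ are deterministic and the influence functions are centered. By (A.8) and Chebyshev's inequality, we may replace $\varphi_{W^{(n)}}$ by $\varphi_*$. The central limit theorem gives the normal limit. Consistency of the covariance estimator follows from (A.8), (A.9), and the bound on $\hat W-W^{(n)}$. ∎

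### A.7. Proof of Theorem 5

Take $M$ odd and at least as large as the integer in A4. The set $\mathcal C_M$ is an open convex cone in the space of polynomials of degree at most $M+1$ that vanish at zero. Each risk is a strongly convex polynomial in the coefficients, so $(a(\rho),\gamma(\rho))$ is real-analytic on $\mathcal C_M$. By (A.1) and A4(i), its derivative has rank $d+1$. The slopes therefore cover an open set.

Let $\mathcal P$ be the polynomial space in the statement, viewed in $L^2$. It contains every $S_\rho$, $\rho\in\mathcal C_M$, and has dimension at most $K$. Let $h\in\mathcal P$ be orthogonal to all these $S_\rho$. Step 1 of Section A.4, with polynomial perturbations, gives (A.5) for $m\le M$. Step 2 then gives $(*)$ for $h-a^TZ$ and all $g$ of degree at most $M+1$. In particular,
$$\mathbb E\{(BZ)^T\nabla g(Z)\}=0\quad\text{whenever }\deg g\le M+1.$$

The matrices $B$ with this property form a linear space that decreases with $M$. By Step 3 of Section A.4, the intersection of these spaces is $\{0\}$. So the space is $\{0\}$ for large $M$. When $d=1$, $g=z^2$ already gives $B=0$.

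Thus $h-a^TZ$ is orthogonal to all polynomials of degree at most $M$, including itself. So $h=a^TZ$, and $h=0$ because $h\in\mathcal P$. Hence the $S_\rho$ span $\mathcal P$.

The Gram determinant of $\dim\mathcal P$ of the $S_\rho$ is an analytic function of the losses on a connected open set. It is not identically zero, so it is nonzero almost everywhere.

Finally, suppose A5 holds and $s$ is a polynomial of degree at most $M$. Since $\mathbb E(s\mid Z)=0$, we have $s\in\mathcal P$, so $s=\sum_kc_kS_{\rho_k}$. The $K$ estimators minimize strongly convex polynomial criteria, and all moments are finite. They are therefore asymptotically linear, with influence functions (A.6). The weights $W_k=c_k\mathcal I^{-1}A_k$ sum to $I$ and give $\varphi_W=\mathcal I^{-1}Vs$. ∎
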